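# Sunny nonexpansive retractions onto convex nonexpansive retracts in superreflexive Banach spaces and their applications

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that every convex nonexpansive retract of a closed convex set is a sunny nonexpansive retract, provided that the Banach space is superreflexive, or is reflexive with the Kadec-Klee property. No differentiability of the norm and no continuity of the duality mapping is assumed. In particular, in every uniformly convex space, a nonempty fixed point set of a nonexpansive self-mapping of a closed convex set is a sunny nonexpansive retract. It follows that the variational inequality studied by Wei and Shi in smooth uniformly convex spaces has a unique solution without their weak continuity hypothesis. Two examples show that the approximating path can nevertheless diverge in such a space, and that the retraction theorem fails in a space isomorphic to $c_0$.

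**MSC:** 47H09; 47H06; 47H10; 46B20

**Keywords:** sunny nonexpansive retraction; superreflexive space; Kadec-Klee property; fixed point; accretive operator; variational inequality

## 1 Introduction and preliminaries

Throughout, $E$ is a real Banach space, $C\subset E$ is nonempty, closed and convex, and
$$Jx=\{x^*\in E^*:\langle x,x^*\rangle=\|x\|^2=\|x^*\|^2\}$$
is the normalized duality mapping. The space $E$ is called

1. *smooth* if $J$ is single-valued;
2. *superreflexive* if it has an equivalent uniformly convex norm;
3. a space with the *Kadec-Klee property* if $x_n\rightharpoonup x$ and $\|x_n\|\to\|x\|$ imply $x_n\to x$.

Uniformly convex, uniformly smooth and finite-dimensional spaces are superreflexive, as are all their equivalent renormings.

An operator $A\subset E\times E$ is *accretive* if $\|x-y\|\le\|x-y+\lambda(a-b)\|$ for all $a\in Ax$, $b\in Ay$ and $\lambda>0$. In a smooth space this is equivalent to $\langle a-b,J(x-y)\rangle\ge0$. It is *$m$-accretive* if, in addition, its resolvents $J^A_\lambda=(I+\lambda A)^{-1}$ are defined on all of $E$.

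A set $F\subset C$ is a *nonexpansive retract* of $C$ if some nonexpansive $R:C\to F$ fixes every point of $F$. Such a set is closed, and it is convex if $E$ is strictly convex. A retraction $Q$ is *sunny* if
$$Q\big(Qu+t(u-Qu)\big)=Qu\quad\text{whenever }t\ge0\text{ and }Qu+t(u-Qu)\in C.$$
If $F$ is the range of a sunny nonexpansive retraction, it is a *sunny nonexpansive retract*.

Sunny nonexpansive retractions take the place of the metric projections of Hilbert space. They identify the limits of Halpern and viscosity iterations. The usual way to construct one onto the fixed point set $\operatorname{Fix}(U)$ of a nonexpansive mapping is to prove strong convergence of Browder's path [4]
$$x_t=tu+(1-t)Ux_t,\qquad t\to0. \tag{1}$$

In 1973, Bruck [2] proved that nonexpansive retracts are sunny nonexpansive retracts in uniformly smooth spaces. Reich [5] proved convergence of (1) in these spaces. Versions for reflexive spaces with a uniformly Gâteaux differentiable norm are in [6, 7]. Without smoothness, there are results for two-dimensional spaces [8] and for linear subspaces [9]. See [10] for a survey.

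Wei and Shi [1, Lemma 8] worked in a space that is only smooth and uniformly convex. They considered the path
$$x_t=t\eta f(x_t)+(I-tT)Ux_t, \tag{2}$$
where $f$ is a $k$-contraction, $T$ is a bounded linear operator that is strongly positive with coefficient $\overline\gamma$, and $0<\eta<\overline\gamma/(2k)$. Their lemma states that $x_t$ converges strongly to the solution $p_0\in\operatorname{Fix}(U)$ of
$$\langle (T-\eta f)p_0,J(p_0-z)\rangle\le0\quad\text{for all }z\in\operatorname{Fix}(U), \tag{3}$$
provided that $J$ is weakly sequentially continuous at zero.

This raises two separate questions. Is the hypothesis on $J$ needed for the path to converge? Is it needed for (3) to have a solution at all? The second amounts to asking whether $\operatorname{Fix}(U)$ is always a sunny nonexpansive retract. To our knowledge, the available theorems for general fixed point sets all require uniform differentiability of the norm or weak continuity of a duality mapping.

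The results of this paper are as follows.

(i) Every convex nonexpansive retract of $C$ is a sunny nonexpansive retract if $E$ is superreflexive, if $E$ is reflexive with the Kadec-Klee property, or if the retract is boundedly compact (Theorem 9).

(ii) In a uniformly convex space, nonempty common fixed point sets of nonexpansive self-mappings of $C$ are sunny nonexpansive retracts. So are nonempty zero sets and closures of domains of $m$-accretive operators (Theorems 11 and 12).

(iii) In a smooth uniformly convex space, (3) has a unique solution whenever $\operatorname{Fix}(U)\ne\emptyset$ and $0<\eta<\overline\gamma/k$ (Theorem 13).

(iv) The paths (1) and (2) can fail to converge strongly in a smooth uniformly convex space (Example 1). Thus the usual construction cannot give (ii).

(v) Statement (i) is false in general Banach spaces (Example 2).

Our method is to average the equation of Browder's path over many scales of $t$. The solution depends on the averaging measure in a Lipschitz way. In a superreflexive space, this makes it nearly norm convergent, and repeating the construction produces a Cauchy sequence of retractions.

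Several ingredients come from earlier work. Averaging a retraction to gain invariance goes back to Lindenstrauss [9]. The estimate in Lemma 7 is the concentration argument of Kalton and Randrianarivony [11]. The minimal retraction in Lemma 8 is in the spirit of Bruck [12], and the use of minimal speed there is related to Kohlberg and Neyman [13].

We shall quote three results.

**Lemma 1** (see [2, 3]) *Suppose that $E$ is smooth. A retraction $Q:C\to F$ is sunny and nonexpansive if and only if $\langle u-Qu,J(Qu-z)\rangle\ge0$ for all $u\in C$ and $z\in F$. There is at most one such retraction onto $F$.*

**Lemma 2** (see [16]) *Suppose that $E$ is uniformly convex and $U:C\to C$ is nonexpansive. If $x_n\in C$, $x_n\rightharpoonup x$ and $x_n-Ux_n\to0$, then $Ux=x$.*

**Lemma 3** (see [14, 15]) *Suppose that $E$ is superreflexive. There are $q\in(1,2]$, constants $L,K_q>0$ and a norm $|\cdot|$ with $\|x\|\le|x|\le L\|x\|$ such that*
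$$|x+y|^q\le|x|^q+q\langle y,j_q(x)\rangle+K_q|y|^q\quad\text{for all }x,y\in E,$$
*where $j_q(x)\in E^*$ is the derivative of $|\cdot|^q/q$ at $x$.*

## 2 Existence theorems

In this section $F$ is a convex nonexpansive retract of $C$, and $\mathcal R$ is the set of all nonexpansive retractions of $C$ onto $F$. Put $d(u)=\operatorname{dist}(u,F)$. For $R,S\in\mathcal R$, $u\in C$, $x\in F$ and $0\le\tau\le1$,
$$\|u-Ru\|\le2d(u),\qquad\|Ru-Su\|\le2d(u),\qquad d\big(x+\tau(u-x)\big)\le\tau d(u). \tag{4}$$
The first two bounds follow by comparison with an arbitrary point of $F$. The third uses the convexity of $F$.

Let $\Delta(R,S)$ be the least nonnegative constant such that $\|Ru-Su\|\le\Delta(R,S)d(u)$ for all $u\in C$. Since $F$ is closed, $(\mathcal R,\Delta)$ is a complete metric space.

If $E$ is reflexive, every family in $\mathcal R$ has a pointwise weak limit along any ultrafilter. The limit belongs to $\mathcal R$, because $F$ is weakly closed and the norm is weakly lower semicontinuous. We fix a free ultrafilter $\mathcal U$ on $\mathbb N$.

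Let $\mathcal M$ be the set of Borel probability measures with compact support in $(0,1]$. We write $\|\nu-\mu\|\le2$ for the total variation norm. Define
$$d\nu_n(\tau)=\frac{d\tau}{n\tau}\ \text{ on }[e^{-n},1],\qquad \mathcal M_n=\operatorname{conv}\{\nu_k:k\ge n\}.$$
For $R\in\mathcal R$, $x\in F$, $u\in C$ and $\nu\in\mathcal M$, put
$$w_R(\tau;x,u)=\frac{R(x+\tau(u-x))-x}{\tau},\qquad D^R_\nu(x,u)=\int w_R(\tau;x,u)\,d\nu(\tau).$$
The first expression makes sense for every $\tau>0$ with $x+\tau(u-x)\in C$, and its norm is at most $\|u-x\|$.

**Lemma 4** *For $R\in\mathcal R$, $\nu\in\mathcal M$ and $u\in C$, the equation $D^R_\nu(x,u)=0$ has a unique solution $x=R_\nu u$ in $F$, and $R_\nu\in\mathcal R$. Moreover, for $x\in F$ and $\mu\in\mathcal M$,*
$$\|R_\nu u-x\|\le\|D^R_\nu(x,u)\|, \tag{5}$$
$$\|R_\nu u-R_\mu u\|\le2\|\nu-\mu\|\,d(u). \tag{6}$$
*If $\nu\in\mathcal M_n$ and $0<h\le1$, then*
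$$\|w_{R_\nu}(h;x,u)\|\le\|D^R_\nu(x,u)\|+\frac{2|\log h|}{n}\|u-x\|. \tag{7}$$

*Proof* Put $m=\int\tau^{-1}d\nu\ge1$ and
$$\Phi_ux=x+\frac1mD^R_\nu(x,u)=\int R\big((1-\tau)x+\tau u\big)\frac{d\nu(\tau)}{m\tau}.$$
The last integral is taken against a probability measure, so $\Phi_u$ maps $F$ into $F$. Also,
$$\|\Phi_ux-\Phi_vy\|\le\Big(1-\frac1m\Big)\|x-y\|+\frac1m\|u-v\|.$$
Hence $\Phi_u$ has a unique fixed point $R_\nu u$, which is nonexpansive in $u$. It equals $u$ when $u\in F$. The contraction estimate $\|R_\nu u-x\|\le m\|\Phi_ux-x\|$ is (5).

Take $x=R_\mu u$ in (5). Since $D^R_\mu(x,u)=0$, the right side is at most $\|\nu-\mu\|\|u-x\|$. By (4), this gives (6).

Finally,
$$D^R_\nu\big(x,x+h(u-x)\big)=h\int w_R(h\tau;x,u)\,d\nu(\tau).$$
The image of $\nu_k$ under $\tau\mapsto h\tau$ differs from $\nu_k$ by at most $2|\log h|/k$ in total variation. For $\nu\in\mathcal M_n$, the last integral therefore differs from $D^R_\nu(x,u)$ by at most $2|\log h|\|u-x\|/n$. Applying (5) with $x+h(u-x)$ in place of $u$ gives (7). □

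For a point mass $\nu=\delta_\tau$, the point $R_\nu u$ solves $x=R((1-\tau)x+\tau u)$, which is a form of Browder's path for $R$. We measure the oscillation of all the averaged paths by
$$\omega(R)=\sup_{\nu\in\mathcal M}\Delta(R_\nu,R).$$

**Lemma 5** *Let $R,S\in\mathcal R$, $\nu\in\mathcal M$ and $u\in C$. Put $v_\tau=R_\nu u+\tau(u-R_\nu u)$. Then*
$$\|S_\nu u-R_\nu u\|\le\int\frac{\|Sv_\tau-Rv_\tau\|}{\tau}\,d\nu(\tau). \tag{8}$$
*Consequently, $|\omega(R)-\omega(S)|\le2\Delta(R,S)$. If $\omega(R)=0$, then $R$ is sunny.*

*Proof* Apply (5) to $S$ at $x=R_\nu u$, and use $D^R_\nu(x,u)=0$. This gives (8). Since $d(v_\tau)\le\tau d(u)$, we obtain $\Delta(S_\nu,R_\nu)\le\Delta(S,R)$, and the estimate for $\omega$ follows.

Suppose that $\omega(R)=0$, and put $z=Ru$. For $0<t\le1$, the identity $R_{\delta_t}u=z$ says that $R(z+t(u-z))=z$.

Now let $t>1$ and $v=z+t(u-z)\in C$. Then $R(z+t^{-1}(v-z))=Ru=z$. By uniqueness in Lemma 4, $z=R_{\delta_{1/t}}v=Rv$. □

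The next lemma turns approximate convergence at each point into a bound on $\omega$, which controls all scales at once.

**Lemma 6** *Let $R,P\in\mathcal R$ and $\varepsilon\ge0$. Let $Q_\alpha=R_{\mu_\alpha}$, where $\mu_\alpha\in\mathcal M_{n_\alpha}$ and $n_\alpha\to\infty$ along an ultrafilter $\mathcal V$. If*
$$\lim_{\mathcal V}\|Q_\alpha v-Pv\|\le\varepsilon d(v)\quad\text{for every }v\in C, \tag{9}$$
*then $\omega(P)\le2\varepsilon$ and $\Delta(P,R)\le\omega(R)+\varepsilon$.*

*Proof* The second conclusion follows from $\Delta(Q_\alpha,R)\le\omega(R)$. For the first, fix $\nu\in\mathcal M$ and $u\in C$.

Step 1. $\lim_{\mathcal V}\|(Q_\alpha)_\nu u-Q_\alpha u\|=0$.

Put $z_\alpha=Q_\alpha u$, so that $D^R_{\mu_\alpha}(z_\alpha,u)=0$. By (5), (7) and (4),
$$\|(Q_\alpha)_\nu u-z_\alpha\|\le\int\|w_{Q_\alpha}(\tau;z_\alpha,u)\|\,d\nu(\tau)\le\frac{4d(u)}{n_\alpha}\int|\log\tau|\,d\nu(\tau).$$
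The right side tends to zero along $\mathcal V$.

Step 2. $\lim_{\mathcal V}\|(Q_\alpha)_\nu u-P_\nu u\|\le\varepsilon d(u)$.

The points $v_\tau=P_\nu u+\tau(u-P_\nu u)$ do not depend on $\alpha$. The functions $\tau\mapsto\|Q_\alpha v_\tau-Pv_\tau\|$ are uniformly bounded and uniformly Lipschitz on $[0,1]$. Hence they converge uniformly along $\mathcal V$. By (9) and (4), their limit is at most $\varepsilon\tau d(u)$. Since the support of $\nu$ stays away from zero, we may pass to the limit in (8).

Step 3. By Steps 1 and 2 and (9), $\|P_\nu u-Pu\|\le2\varepsilon d(u)$. As $\nu$ and $u$ are arbitrary, $\omega(P)\le2\varepsilon$. □

**Lemma 7** *Suppose that $E$ is superreflexive. For every $R\in\mathcal R$ and $\varepsilon>0$, there are $P$, $(\mu_\alpha)$ and $\mathcal V$ satisfying the hypotheses of Lemma 6.*

*Proof* Take $q,L,K_q$ from Lemma 3, and choose $N$ with $4LK_q^{1/q}N^{1/q-1}\le\varepsilon$. For $\alpha=(k_1,\dots,k_N)\in\mathbb N^N$, put
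$$\mu_\alpha=\frac1N\sum_{i=1}^N\nu_{k_i},\qquad n_\alpha=\min_i k_i.$$
Let $\mathcal V$ be the product ultrafilter on $\mathbb N^N$ for which
$$\lim_{\mathcal V}=\lim_{k_1\to\mathcal U}\cdots\lim_{k_N\to\mathcal U}.$$
Then $\mu_\alpha\in\mathcal M_{n_\alpha}$, and $n_\alpha\to\infty$ along $\mathcal V$. Let $P\in\mathcal R$ be the pointwise weak limit of $R_{\mu_\alpha}$ along $\mathcal V$.

Fix $v\in C$ and put $g_N(\alpha)=R_{\mu_\alpha}v$. For $j=N,\dots,1$, let $g_{j-1}(k_1,\dots,k_{j-1})$ be the weak limit of $g_j(k_1,\dots,k_j)$ as $k_j\to\mathcal U$. Thus $g_0=Pv$.

Changing one coordinate of $\alpha$ changes $\mu_\alpha$ by at most $2/N$. By (6), it changes $g_N$ by at most $4d(v)/N$. Weak lower semicontinuity passes this bound to each $g_j$, and then gives
$$\|g_j-g_{j-1}\|\le\frac{4d(v)}N.$$

Apply Lemma 3 with $x=g_{j-1}-g_0$ and $y=g_j-g_{j-1}$. The vector $x$ does not depend on $k_j$, and $y$ tends weakly to zero as $k_j\to\mathcal U$. Hence
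$$\lim_{k_j\to\mathcal U}|g_j-g_0|^q\le|g_{j-1}-g_0|^q+K_q\Big(\frac{4Ld(v)}N\Big)^q.$$
Using this successively for $j=N,\dots,1$, we obtain
$$\lim_{\mathcal V}\|R_{\mu_\alpha}v-Pv\|^q\le NK_q\Big(\frac{4Ld(v)}N\Big)^q\le\varepsilon^qd(v)^q.$$
This is (9). □

The auxiliary norm enters only this estimate. All retractions remain nonexpansive in the original norm.

**Lemma 8** *Suppose that $E$ is reflexive and has the Kadec-Klee property. There are $R,P\in\mathcal R$ such that $\lim_{\mathcal U}\|R_{\nu_n}u-Pu\|=0$ for all $u\in C$.*

*Proof* For $S\in\mathcal R$, define a function on $F\times C$ by
$$\sigma_S(x,u)=\sup_{0<h\le1}\|w_S(h;x,u)\|.$$
Order these functions pointwise. Given a chain $(\sigma_{S_i})$, take the pointwise weak limit $S$ of $(S_i)$ along an ultrafilter containing all the sets $\{i:\sigma_{S_i}\le\sigma_{S_j}\}$. Then $\sigma_S$ is a lower bound for the chain. By Zorn's lemma there is a minimal function $\sigma=\sigma_R$. Put $\mathcal R_0=\{S\in\mathcal R:\sigma_S=\sigma\}$.

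Step 1. If $S\in\mathcal R_0$ and $\mu_n\in\mathcal M_n$, then the pointwise weak limit $S'$ of $S_{\mu_n}$ along $\mathcal U$ lies in $\mathcal R_0$, and $\lim_{\mathcal U}\|D^S_{\mu_n}(x,u)\|=\sigma(x,u)$.

For $0<h\le1$, inequality (7) gives
$$\|w_{S'}(h;x,u)\|\le\lim_{\mathcal U}\|w_{S_{\mu_n}}(h;x,u)\|\le\lim_{\mathcal U}\|D^S_{\mu_n}(x,u)\|\le\sigma(x,u). \tag{10}$$
Take the supremum over $h$ and use the minimality of $\sigma$.

Step 2. For $S\in\mathcal R_0$, $x\in F$ and $u\in C$, there are $h_j\to0$ and $w\in E$ such that $w_S(h_j;x,u)\rightharpoonup w$ and $\|w\|=\sigma(x,u)$.

Let $b$ be the weak limit of $D^S_{\nu_n}(x,u)$ along $\mathcal U$. By Mazur's theorem, there are $\mu_n\in\mathcal M_n$ with $D^S_{\mu_n}(x,u)\to b$ in norm. Step 1 gives $\|b\|=\sigma(x,u)$.

Choose $\varphi\in E^*$ with $\|\varphi\|\le1$ and $\varphi(b)=\|b\|$. Since $\nu_n([\delta,1])\to0$ for every $\delta>0$,
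$$\limsup_{h\to0}\varphi\big(w_S(h;x,u)\big)\ge\sigma(x,u).$$
Take a sequence realizing this upper limit and pass to a weakly convergent subsequence. Its limit $w$ satisfies $\sigma(x,u)\le\varphi(w)\le\|w\|\le\sigma(x,u)$.

From now on, put $Q_n=R_{\nu_n}$, and let $P\in\mathcal R_0$ be its pointwise weak limit along $\mathcal U$.

Step 3. For $x\in F$, $u\in C$ and $\delta>0$, there is $h\in(0,1]$ such that
$$\lim_{\mathcal U}\big\|Q_n(x+h(u-x))-P(x+h(u-x))\big\|\le2\delta h. \tag{11}$$

Take $h_j$ and $w$ from Step 2 for $P$, and put $a_{n,j}=w_{Q_n}(h_j;x,u)$. Suppose that $\lim_{\mathcal U}\|a_{n,j}-w\|>\delta$ for every $j$. By (10), each set
$$N_j=\{n:\|a_{n,j}-w\|>\delta,\ \|a_{n,j}\|\le\|w\|+1/j\}$$
belongs to $\mathcal U$. Hence, for every $m$, the point $w$ lies in the weak closure of $\{a_{n,j}:j\ge m,\ n\in N_j\}$.

All these vectors lie in a bounded subset of a separable reflexive subspace, where the weak topology is metrizable. We can therefore choose $b_m$ from the $m$th set so that $b_m\rightharpoonup w$. Since $\limsup\|b_m\|\le\|w\|$, the Kadec-Klee property gives $b_m\to w$. This contradicts $\|b_m-w\|>\delta$.

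Thus $\lim_{\mathcal U}\|a_{n,j}-w\|\le\delta$ for some $j$. Then also $\|w_P(h_j;x,u)-w\|\le\delta$, and (11) holds with $h=h_j$.

Step 4. $Q_nu\to Pu$ in norm along $\mathcal U$.

Put $z_n=Q_nu$ and $r(y)=\lim_{\mathcal U}\|y-z_n\|$. The function $r$ is convex, continuous and coercive. It therefore attains its minimum $\rho$ over $F$ at some $x\in F$.

Given $\delta>0$, choose $h$ as in Step 3 for this $x$. By (7), $Q_n(z_n+h(u-z_n))-z_n\to0$. Since $Q_n$ is nonexpansive,
$$\lim_{\mathcal U}\|Q_n(x+h(u-x))-z_n\|\le(1-h)\rho.$$
Together with (11), this gives
$$\rho\le r\big(P(x+h(u-x))\big)\le2\delta h+(1-h)\rho.$$
Hence $\rho\le2\delta$ for every $\delta>0$, so $\rho=0$. Thus $z_n\to x$ in norm along $\mathcal U$, and $x=Pu$. □

**Theorem 9** *Let $C$ be a nonempty closed convex subset of a real Banach space $E$, and let $F$ be a convex nonexpansive retract of $C$. Assume one of the following:*

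(a) *$E$ is superreflexive;*

(b) *$E$ is reflexive and has the Kadec-Klee property;*

(c) *bounded subsets of $F$ are relatively compact.*

*Then $F$ is a sunny nonexpansive retract of $C$. In case* (a), *for every $R\in\mathcal R$ and $\delta>0$ there is a sunny $Q\in\mathcal R$ with $\Delta(R,Q)\le\omega(R)+\delta$.*

*Proof* Assume (a). Choose $\varepsilon_j>0$ with $3\sum_{j\ge0}\varepsilon_j\le\delta$, and put $R^{(0)}=R$. Lemmas 7 and 6 give successive retractions $R^{(j+1)}\in\mathcal R$ with
$$\omega(R^{(j+1)})\le2\varepsilon_j,\qquad\Delta(R^{(j+1)},R^{(j)})\le\omega(R^{(j)})+\varepsilon_j.$$
The sum of the successive distances is at most $\omega(R)+\delta$. Hence $R^{(j)}$ converges in $(\mathcal R,\Delta)$ to some $Q$ with $\Delta(R,Q)\le\omega(R)+\delta$. By Lemma 5, $\omega(Q)=0$ and $Q$ is sunny.

In case (b), take $R$ and $P$ from Lemma 8. In case (c), take any $R\in\mathcal R$. By compactness, $R_{\nu_n}$ converges pointwise in norm along $\mathcal U$ to some $P\in\mathcal R$. In both cases Lemma 6 applies with $\varepsilon=0$. Thus $\omega(P)=0$, and $P$ is sunny. □

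In a smooth superreflexive space, suitable averaged paths converge strongly to the sunny retraction.

**Theorem 10** *Suppose that $E$ is smooth and superreflexive, $C$ is separable, and $R$ is a nonexpansive retraction of $C$ onto a convex set $F$. Let $Q$ be the sunny nonexpansive retraction onto $F$. There are measures $\mu_n\in\mathcal M$, depending on $R$, such that $R_{\mu_n}u\to Qu$ for every $u\in C$.*

*Proof* Theorem 9 and the uniqueness in Lemma 1 give $\Delta(P,Q)\le\omega(P)$ for every $P\in\mathcal R$. By Lemma 6, the family constructed in Lemma 7 therefore satisfies
$$\lim_{\mathcal V}\|R_{\mu_\alpha}u-Qu\|\le3\varepsilon d(u)\quad\text{for every }u\in C.$$
Let $(u_i)$ be dense in $C$. Taking $\varepsilon$ small enough, we can choose $\mu_n$ with $\|R_{\mu_n}u_i-Qu_i\|<1/n$ for $i\le n$. Nonexpansiveness extends the convergence to all of $C$. □

## 3 Applications

We now apply Theorem 9 to fixed point sets, accretive operators and inequality (3). We then give two examples that mark its limits.

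**Theorem 11** *Suppose that $E$ is uniformly convex. If a family of nonexpansive self-mappings of $C$ has a nonempty common fixed point set $F$, then $F$ is a sunny nonexpansive retract of $C$.*

*Proof* The set $F$ is closed and convex. By Theorem 9, it suffices to show that it is a nonexpansive retract. This is classical (compare [12]), and we include the argument.

For one mapping $U$, let $S_tu$ be the solution of (1). Each $S_t$ is nonexpansive and fixes $\operatorname{Fix}(U)$. For fixed $u$, the path is bounded and $S_tu-US_tu\to0$. The weak limit of $S_{1/n}u$ along $\mathcal U$ is also the weak limit of a subsequence, so it lies in $\operatorname{Fix}(U)$ by Lemma 2. These limits define a nonexpansive retraction.

For finitely many mappings with a common fixed point, strict convexity shows that their arithmetic mean has exactly their common fixed points. Thus each finite subfamily gives a nonexpansive retraction onto its common fixed point set. Take the pointwise weak limit along an ultrafilter refining the inclusion order on finite subfamilies. All the fixed point sets are weakly closed, so the limit is a nonexpansive retraction onto $F$. □

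**Theorem 12** *For a nonempty subset $F$ of a uniformly convex space $E$, the following are equivalent:*

(a) *$F=\operatorname{Fix}(U)$ for a nonexpansive $U:E\to E$;*

(b) *$F=A^{-1}0$ for an $m$-accretive operator $A$;*

(c) *$F=\overline{D(A)}$ for an $m$-accretive operator $A$;*

(d) *$F$ is a sunny nonexpansive retract of $E$.*

*Proof* Theorem 11 shows that (a) implies (d). Since $A^{-1}0=\operatorname{Fix}(J_1^A)$, (b) implies (a).

Assume (c). For $a\in Ax$ we have $\|J^A_\lambda x-x\|\le\lambda\|a\|$. Hence $J^A_\lambda x\to x$ for all $x\in F$ as $\lambda\to0$. If $z$ lies on the segment between $x,y\in F$, then
$$\limsup_{\lambda\to0}\|J^A_\lambda z-x\|\le\|z-x\|,\qquad\limsup_{\lambda\to0}\|J^A_\lambda z-y\|\le\|z-y\|.$$
Uniform convexity gives $J^A_\lambda z\to z$, so $F$ is convex. The pointwise weak limit of $J^A_{1/n}$ along $\mathcal U$ is then a nonexpansive retraction onto $F$. This proves (a).

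Assume (d), with retraction $Q$. For $x\in F$, define $Ax=\{u-x:Qu=x\}$. Since $Q$ is sunny, $Ax$ is a cone containing zero. For $a\in Ax$ and $b\in Ay$,
$$\|x-y\|=\|Q(x+\lambda a)-Q(y+\lambda b)\|\le\|x-y+\lambda(a-b)\|.$$
Also $u\in(I+\lambda A)Qu$ for every $u\in E$. Thus $A$ is $m$-accretive and $D(A)=A^{-1}0=F$, which gives (b) and (c). □

**Theorem 13** *Suppose that $E$ is smooth and uniformly convex. Let $F$ be a nonempty set of one of these forms:*

- *$\operatorname{Fix}(U)$, where $U:E\to E$ is nonexpansive;*
- *$(A+B)^{-1}0$, where $A$ is $m$-accretive and $B:E\to E$ is Lipschitz and accretive.*

*Let $G:E\to E$ be Lipschitz, with $\langle Gx-Gy,J(x-y)\rangle\ge\kappa\|x-y\|^2$ for some $\kappa>0$. Then exactly one $p_0\in F$ satisfies*
$$\langle Gp_0,J(p_0-z)\rangle\le0\quad\text{for all }z\in F. \tag{12}$$
*In particular,* (3) *has a unique solution for $0<\eta<\overline\gamma/k$.*

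*Proof* Step 1. There is a sunny nonexpansive retraction $Q:E\to F$.

In the second case, $A+B$ is accretive because $E$ is smooth. For small $\lambda>0$, the contraction principle solves $x=J^A_\lambda(v-\lambda Bx)$ for every $v\in E$. Hence $(I+\lambda(A+B))^{-1}$ is a nonexpansive self-mapping of $E$ with fixed point set $F$. Theorem 11 now applies in both cases.

Step 2. Inequality (12) has a solution.

Choose $\lambda>0$ with $\lambda\operatorname{Lip}(G)<1$. For $v\in E$, let $Sv$ be the unique solution of $x=Q(v-\lambda Gx)$. By Lemma 1,
$$\langle v-\lambda GSv-Sv,J(Sv-z)\rangle\ge0\quad\text{for all }z\in F. \tag{13}$$
Add the inequality for $v$ with $z=Sv'$ to the inequality for $v'$ with $z=Sv$. This gives
$$(1+\lambda\kappa)\|Sv-Sv'\|^2\le\langle v-v',J(Sv-Sv')\rangle.$$
Thus $S$ is a strict contraction. At its fixed point, (13) becomes (12).

Step 3. The solution is unique.

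For two solutions $p_0,p_1$, adding their inequalities gives $\kappa\|p_0-p_1\|^2\le0$.

Finally, $\langle Tx,Jx\rangle\ge\overline\gamma\|x\|^2$ shows that $G=T-\eta f$ satisfies the hypothesis with $\kappa=\overline\gamma-\eta k$. □

The inversely strongly accretive operators of [1] are Lipschitz and accretive, so Theorem 13 covers the zero sets considered there.

**Example 1** *There is a smooth uniformly convex space, isomorphic to $\ell_2$, with a nonexpansive self-mapping $U$ such that $\operatorname{Fix}(U)=\{0\}$ and the path* (1) *does not converge strongly for some $u$.*

The use of a Lipschitz curve below follows an idea in [13]. For divergence in nonsmooth spaces, compare [10].

Step 1. The space.

Here $|\cdot|$ denotes the norm of $\ell_2$, and $(e_n)_{n\ge1}$ is its standard basis. Put $t_n=2^{-n-8}$ and $\lambda_n=1-t_n$. Define diagonal operators by
$$\Lambda e_n=\lambda_ne_n,\qquad He_n=(\lambda_n^{-2}-1)^{1/2}e_n.$$
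Then $H$ is injective and $\|H\|\le1/8$. On $\mathbb R\times\ell_2$, set
$$\Theta(a,b)=|b|^2+a^2|Hb|^2+(|a|-1)_+^2.$$
For $|a|\le2$, the second derivative of the first two terms in the direction $(\alpha,\beta)$ is
$$2|\beta|^2+2\alpha^2|Hb|^2+8a\alpha\langle Hb,H\beta\rangle+2a^2|H\beta|^2\ \ge\ |\beta|^2+\alpha^2|Hb|^2. \tag{14}$$
Thus $\Theta$ is convex on this strip, which contains $\{\Theta\le1\}$. The set $\{\Theta\le1\}$ is therefore a closed, bounded, symmetric, convex neighborhood of zero. It is the dual unit ball of $E=\mathbb R\times\ell_2$ with the norm
$$\|(s,y)\|=\sup\{as+\langle b,y\rangle:\Theta(a,b)\le1\}.$$

Suppose that the dual sphere $\{\Theta=1\}$ contains a segment with direction $(\alpha,\beta)\ne0$. By (14), $\beta=0$ and $b=0$ along it. Then $|a|=2$ on the whole segment, which is impossible. Hence $E^*$ is strictly convex and $E$ is smooth.

The gradient of $\Theta$ is Lipschitz on bounded sets. By convexity, $\langle\nabla\Theta(\xi),\xi\rangle\ge1$ on the dual sphere. The derivative of the dual norm there is $\nabla\Theta(\xi)/\lang\nabla\Theta(\xi),\xi\rangle$, so it is Lipschitz. Hence $E^*$ is uniformly smooth and $E$ is uniformly convex.

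Step 2. The mapping.

The dual ball contains $(0,b)$ and $(a,\Lambda b)$ whenever $|a|,|b|\le1$. Its second coordinates have norm at most one. Therefore
$$\|(0,y)\|=|y|,\qquad\|(s,y)\|\ge|s|+|\Lambda y|. \tag{15}$$
Define $Z:\mathbb R\to\ell_2$ by $Z(s)=0$ for $s\le0$ and $Z(t_n)=t_ne_n/3$. Let $Z$ be affine on each $[t_{n+1},t_n]$ and constant on $[t_1,\infty)$. Then $Z$ is 1-Lipschitz. By (15),
$$U(s,y)=(0,\Lambda y+Z(s))$$
is nonexpansive. Its only fixed point is zero.

Step 3. The path.

For $u=(1,0)$, substitution in (1) gives
$$x_{t_n}=\Big(t_n,\frac{\lambda_n}{3(1+\lambda_n)}e_n\Big).$$
This sequence is weakly null, while $\liminf\|x_{t_n}\|\ge1/6$ by (15). It has no strong limit. □

With $T=I$ and $f\equiv u/\eta$, path (2) is path (1). Thus the hypothesis on $J$ cannot simply be deleted from the convergence assertion of [1, Lemma 8], although Theorem 13 removes it from the solvability assertion.

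**Example 2** *A space isomorphic to $c_0$ contains a bounded convex nonexpansive retract that is not a sunny nonexpansive retract.*

Let $c$ be the space of convergent real sequences. On $E=c\times\mathbb R$, define the equivalent norm
$$\|(y,s)\|=\sup_{n\ge1}N_n(y_n,s),\qquad N_n(r,s)=\max\Big\{|r+(-1)^ns|,\ \Big(1-\frac1n\Big)|r|+2|s|\Big\}.$$
Then $\|(y,0)\|=\|y\|_\infty$. Put $F=\{(y,0):\|y\|_\infty\le1\}$ and
$$R(y,s)=\Big(\big(\min\{1,N_n(y_n+1,s)-1\}\big)_n,\ 0\Big).$$
If $r_n\to r$, then $N_n(r_n,s)\to|r|+2|s|$. Hence $R$ maps $E$ into $F$. It is nonexpansive and fixes $F$.

Suppose that $Q:E\to F$ is a sunny nonexpansive retraction, and write $Q(0,1)=(z,0)$. Since $z$ converges, there is an $n$ with $r=z_n-(-1)^n\ne0$. Let $p$ agree with $z$ except that $p_n=(-1)^n$. Then $(p,0)\in F$. For $0<\tau<1$, we have $Q((1-\tau)z,\tau)=(z,0)$, and so
$$|r|\le\|((1-\tau)z-p,\tau)\|\le\max\Big\{3\tau,\ (1-\tau)|r|,\ \Big(1-\frac1n\Big)|r|+3\tau\Big\}.$$
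The right side is smaller than $|r|$ for small $\tau$, a contradiction. □

**Remark 14** We do not know whether Theorem 9 holds in every reflexive space. It also does not treat nonconvex retracts, which can occur when the norm is not strictly convex. The measures in Theorem 10 come from an existence argument, and no explicit choice of them is claimed.
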